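# Cutting Plane Feature Selection Is EXPTIME-Hard to Predict, and Undecidable With Polynomial Features

Claude

*Autonomous unpublished manuscript*

***Abstract*— Minimax sparse logistic regression (MSLR) selects features by a cutting plane algorithm. Each iteration turns the $r$ highest-scoring features into a new constraint and re-solves over all constraints generated so far. The problem is convex, and the algorithm is motivated by the expectation that few constraints are active. In this paper, we show that the inactive constraints can act as an addressable memory of exponential size. As a result, it is EXPTIME-hard to decide whether a given feature appears in the returned model, or which label that model assigns to a test point. This holds for an inverse-polynomial stopping tolerance, on instances where the relaxation is tight and one constraint is active at the end. Hence, with no complexity assumption, no polynomial-time method reproduces the output of the algorithm. For the fully corrective Frank–Wolfe method on a cube, the corresponding problem is EXPTIME-complete, whereas for the simplex method it is PSPACE-complete. Finally, when the features are all monomials of the input attributes, the algorithm simulates any counter machine on 34 training examples, and its termination is undecidable.**

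***Index Terms*— Computational complexity, cutting plane algorithm, feature selection, Frank–Wolfe method, polynomial features, sparse logistic regression.**

## I. Introduction

Sparse logistic regression (LR) is used when the identity of the selected features matters as much as the predictions. Given examples $\{\mathbf x_i,y_i\}_{i=1}^n$ with $\mathbf x_i\in\mathbb R^m$ and $y_i\in\{\pm1\}$, one would like to solve

$$\min_{\mathbf w}\ \frac12\|\mathbf w\|^2+C\sum_{i=1}^n\log\big(1+e^{-y_i\mathbf w'\mathbf x_i}\big):\ \text{ s.t. }\|\mathbf w\|_0\le r.\tag{1}$$

Following the feature generating machine [2], Tan, Tsang, and Wang [1] replaced (1) by a convex minimax problem, called MSLR, with one constraint for each set of $r$ features. The same relaxation underlies the $k$-support norm [4] and the Boolean relaxation of [5]. It is solved in [1] by a cutting plane algorithm [6], on the grounds that only a few constraints should be active. Polynomial feature mappings are proposed there as a route to nonlinear feature selection, and are studied further in [3].

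This algorithm is dual to the fully corrective Frank–Wolfe (FCFW) method [7], [8]. Upper and lower bounds on the convergence rate of such methods are known [9]–[12], [14]. However, these bounds concern the objective value. A user of the algorithm receives a set of features, and this set depends on the whole run. Can it be obtained by a shortcut? Can the inactive constraints be discarded or compressed without changing it?

For the simplex method, questions of this kind are PSPACE-complete [15], [17]. They cannot be harder, because that method stores only a basis. A cutting plane method stores every constraint it has generated, and we show that it can compute with all of them. The contributions of this paper are as follows.

1) Predicting the model returned by the MSLR algorithm is proved to be EXPTIME-hard. Thus it is impossible in polynomial time, and impossible in polynomial space unless PSPACE = EXPTIME.
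2) Predicting the vertices generated by FCFW is proved to be EXPTIME-complete, already for a convex quadratic on a cube.
3) With polynomial features, the algorithm is proved to be Turing complete on a fixed number of examples. It is undecidable whether it ever selects a feature of an optimal model.

Section II states the algorithm and the results. Section III treats linear features and discusses related work. Section IV treats polynomial features, and Section V concludes.

## II. Minimax Sparse LR and Main Results

### A. Notation and Definitions

The superscript $'$ on a vector or matrix denotes transposition, $\mathbf 1$ is the all-one vector, and $\|\cdot\|$ is the Euclidean norm. A *form* is an affine function. EXPTIME is the class of languages decidable in time $2^{\mathrm{poly}}$, and hardness refers to polynomial-time many-one reductions. We fix $C=10$, the value used in the experiments of [1].

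### B. Cutting Plane Algorithm

For $\boldsymbol\alpha\in[0,C]^n$, the *score* of feature $j$ is $c_j(\boldsymbol\alpha)=\sum_i\alpha_iy_ix_{ij}$. Let

$$f(\boldsymbol\alpha,\mathbf d)=\frac12\sum_jd_jc_j(\boldsymbol\alpha)^2+G(\boldsymbol\alpha),\qquad G(\boldsymbol\alpha)=\sum_i\big[\alpha_i\log\alpha_i+(C-\alpha_i)\log(C-\alpha_i)\big].$$

MSLR is the problem $\min_{\boldsymbol\alpha}\max_{\mathbf d}f(\boldsymbol\alpha,\mathbf d)$, where $\mathbf d\in[0,1]^m$ and $\|\mathbf d\|_1\le r$. It is *tight* if it has a saddle point with $\mathbf d\in\{0,1\}^m$. Algorithm 1 is the algorithm of [1], with exact subproblems and the duality gap as its stopping test.

**Algorithm 1** Cutting Plane Algorithm for MSLR

- *Initialization:* Set $\boldsymbol\alpha=\mathbf 1$. Let $\mathbf d$ indicate the $r$ largest $c_j(\boldsymbol\alpha)^2$, and set $\mathcal C=\{\mathbf d\}$.
- *Step 1:* Let $\boldsymbol\alpha$ minimize $\max_{\mathbf d\in\mathcal C}f(\cdot,\mathbf d)$, with value $\theta$ and multipliers $\mu_{\mathbf d}$.
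- *Step 2:* Let $\mathbf d^+$ indicate the $r$ largest $c_j(\boldsymbol\alpha)^2$. If $f(\boldsymbol\alpha,\mathbf d^+)-\theta>\epsilon$, add $\mathbf d^+$ to $\mathcal C$ and go to Step 1.
- *Step 3:* Return $w_j=c_j(\boldsymbol\alpha)\sum_{\mathbf d\in\mathcal C}\mu_{\mathbf d}d_j$.

Each $f(\cdot,\mathbf d)$ is $4/C$-strongly convex, so the following lemma applies to Step 1.

*Lemma 1:* Let $F=\max_tf_t$, where the $f_t$ are $\sigma$-strongly convex and differentiable at $\hat{\boldsymbol\alpha}$.

1) If $\boldsymbol\mu$ is a probability vector on the functions that are maximal at $\hat{\boldsymbol\alpha}$, then the minimizer of $F$ is within $\frac2\sigma\|\sum_t\mu_t\nabla f_t(\hat{\boldsymbol\alpha})\|$ of $\hat{\boldsymbol\alpha}$.
2) Changing $F$ uniformly by at most $e$ moves its minimizer by at most $2\sqrt{e/\sigma}$.

*Proof:* For 1), use $F\ge\sum_t\mu_tf_t$, with equality at $\hat{\boldsymbol\alpha}$, and the strong convexity of the sum. For 2), the new minimizer is $2e$-optimal for $F$. ■

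### C. Main Results

*Theorem 1:* Fix a language in EXPTIME. From an input word, one can compute in polynomial time a rational dataset, an integer $r$, a tolerance $\epsilon\ge1/\mathrm{poly}$, a feature $j^*$, and a test point $\mathbf x$, such that the following hold under any tie-breaking rule.

1) If the word is in the language, Algorithm 1 returns $\mathbf w$ with $w_{j^*}>0$ and $\mathbf w'\mathbf x>0$. Otherwise, $w_{j^*}=0$ and $\mathbf w'\mathbf x<0$.
2) Feature $j^*$ belongs to some generated subset if and only if the word is in the language. This remains true with tolerance zero.
3) MSLR is tight, and exactly one constraint is active in the last subproblem.

The time hierarchy theorem [24] gives the following consequence.

*Corollary 1:* There is a constant $c>0$ such that every method computing the support returned by Algorithm 1 needs time $2^{L^c}$ on infinitely many inputs, where $L$ is the input length. Unless PSPACE = EXPTIME, no such method runs in polynomial space.

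The second statement covers every scheme that deletes, aggregates, or recomputes constraints while preserving the output.

Next, let $F$ be a rational convex quadratic on $[0,1]^p$. FCFW starts at the vertex $\mathbf 0$. In each iteration, it generates the vertex whose ones mark the negative partial derivatives of $F$, and minimizes $F$ over the convex hull of all generated vertices. It stops at an optimal point.

*Theorem 2:* Given $F$ and $j$, it is EXPTIME-complete to decide whether FCFW generates a vertex whose $j$th coordinate is 1.

Finally, suppose the features are all nonconstant monomials in the attributes of the examples.

*Theorem 3:* From a two-counter machine, one can compute 34 labeled examples, with rational attributes in $[-1,1]$, for which Algorithm 1 with $r=1$ and $\epsilon=0$ behaves as follows.

1) Two of the attributes, $h_+$ and $h_-$, support an optimal model. Every feature of every optimal model is divisible by $h_+$ or $h_-$.
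2) If the machine halts after $T$ steps, the algorithm stops after generating $T+3$ features, the last two being $h_-$ and $h_+$.
3) Otherwise, it runs forever and never generates a feature divisible by $h_+$ or $h_-$.

In particular, termination is undecidable, and the length of the terminating runs has no computable bound in the size of the data.

## III. Computing With Inactive Constraints

### A. Delay Networks

Let $h\ge3$, $H=2^h$, and $k=2h$. A *delay network* has nodes $1,\dots,q$ with states $z_i(N)\in\{0,1\}$. All states are zero for $N<H^2/2$. For $H^2/2\le N<H^2$,

$$z_i(N)=1\iff\sum_{l}A_{il}z_l(N-1)+\sum_l\hat A_{il}z_l(N-H)>t_i.\tag{2}$$

The weights lie in $\{0,\pm1\}$, each node has at most two nonzero incoming weights, and $t_i\in\{-\frac12,\frac12,\frac32\}$.

*Lemma 2:* Fix a language in EXPTIME. From a word, one can compute in polynomial time a delay network, with $h$ in unary, such that $z_1(H^2-1)=1$ if the word is in the language, and $z_1\equiv0$ otherwise.

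The proof can be found in Appendix A. We call the two cases *accepting* and *rejecting*.

### B. Model Problem

We first simulate (2) by a simpler constraint generation process. It is specified by a strongly convex quadratic $\Phi$ and a list of forms. For a set $V$ of forms, put

$$\Psi_V=\sum_{\ell\in V}\psi(\ell),\qquad\psi(t)=t+\tfrac\beta2t^2.$$

Starting with no constraints, the process minimizes $\Phi$ subject to $\Psi_V\le0$ for all sets $V$ generated so far. It then generates the set of forms that are positive at the minimizer.

The process will count through $N=0,\dots,2^k-1$, spending two iterations on each $N$. The *read* iteration generates a set $\mathcal M_N$ that stores $\mathbf z(N)$. The *step* iteration generates a set $\mathcal L_N$ that forces the counter to advance. The constraint of $\mathcal M_N$ then stays inactive until time $N+H$, when it becomes active again and its contents are read through its multiplier.

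**Parameters.** Let $W=10^4$, $Y=1000(k+4)$, and $B=13Y^2$. Let $0\le\beta\le c_0/B$, where $c_0$ is a small absolute rational constant. Define $\sigma_1\approx1$ and $\sigma_2\approx2$ by

$$\psi(1)+\psi(-\sigma_1)=0,\qquad\psi(1)+\psi(\sigma_1)+\psi(-\sigma_2)=0.\tag{3}$$

Three small numbers $\delta,\gamma,\eta$ will be chosen in this order. In a bound such as $O(\delta^2)$ or $O(\gamma)$, the hidden factor is at most $2^{\mathrm{poly}(k,q)}$. It is uniform over iterations and does not depend on the displayed parameter or on later ones. A bound $O(1)$ depends on none of the three. Thus all three can be taken to be $2^{-\mathrm{poly}(k,q)}$.

**Objective.** The variables are a release variable $\tau_{-1}$, a phase variable $\tau_0$, counter variables $\tau_1,\dots,\tau_k$, and a vector $\boldsymbol\xi$. Variable $\tau_j$ will represent bit $j$ of $N$, with bit 1 least significant. Set

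$$\Phi=\frac12\sum_{i=-1}^kW^i\,(Y_i+\tau_i+\dots+\tau_k)^2+\frac12\|\boldsymbol\xi\|^2,$$

where $Y_{-1}=Y+\frac12$ and $Y_i=Y$ otherwise. After a rational affine change of variables, $\Phi=\frac12\|\mathbf u\|^2$.

**Gates.** A *pattern* $\pi$ is a list of required bit values. Let $D_\pi$ be the sum of $\tau_i$ over its required zeros and of $1-\tau_i$ over its required ones. Define the read and step gates

$$R_\pi=1-\tau_0-2D_\pi,\qquad S_\pi=\tau_0-3-2D_\pi.$$

We use the empty pattern $\emptyset$ and three further families:

- $\pi_j$: the lowest zero bit is $j$.
- $\bar\pi_j$, for $j>h$: the lowest zero bit above position $h$ is $j$.
- $\pi_{g,j}$, for $g\in\mathbb Z_4$: bit $k$ is one, the lowest one bit is $j$, and $\lfloor N/H\rfloor\equiv g\pmod4$.

**Forms.** For a gate $\Gamma$, the *switch* of slope $a$ on bit $i$ is

$$[\Gamma,a,i]=\delta^2(\Gamma+\tfrac12)-a\tau_i.$$

The forms are listed in Table I. In addition, *the term $12Y\tau_{-1}$ is added to every form except the unit and the walls.*

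TABLE I. Forms of the Model Problem

| Name | Form | Range |
|---|---|---|
| unit | $1$ | |
| wall $i$ | $-\sigma_1-\tau_i$ | $-1\le i\le k$ |
| marker | $\sigma_1(2-\tau_0)$ | |
| counter switch | $[S_{\pi_j},\sigma_1,j]$ | $1\le j\le k$ |
| counter switch | $[S_{\pi_j},2,i]$ | $1\le j<i\le k$ |
| memory switch | $[R_\emptyset,4,i]$ | $1\le i\le h$ |
| memory switch | $[R_\emptyset,\sigma_2+i\delta,i]$ | $h<i\le k$ |
| memory switch | $[R_{\bar\pi_j},2,i]$ | $h<j<i\le k$ |
| cell $e$ | $\delta^4(\Omega\Gamma_e-t_e)+\delta^2\mathbf a_e'\boldsymbol\xi$ | see below |

There are two families of cells, with $g\in\mathbb Z_4$, $1\le j\le k$, and $1\le i\le q$. The *memory cell* $E(g,j,i)$ has gate $\Gamma_e=R_{\pi_{g,j}}$ and threshold $t_e=t_i$. The *register cell* $U(j,i)$ has gate $S_{\pi_j}$ and threshold $\chi/2$, where $\chi=W^{-k}/50$.

The cells are joined by undirected edges with the following weights $J$:

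$$\begin{aligned}
&\{E(g,j,i),\,U(j,l)\}:&&A_{il}/(YW^j),\\
&\{E(g,j,i),\,E(g-1,\tilde\jmath,l)\}:&&\hat A_{il}/Y\quad\text{for all }\tilde\jmath,\\
&\{U(j,i),\,E(g,\tilde\jmath,i)\}:&&\chi/Y\quad\text{for }\tilde\jmath\ne j.
\end{aligned}\tag{4}$$

The vector $\boldsymbol\xi$ has one coordinate for each edge. In that coordinate, $\mathbf a_e$ equals $1$ for one endpoint, $-J$ for the other, and $0$ for all other cells. Hence $\mathbf a_e'\mathbf a_{\tilde e}=-J_{e\tilde e}$ for $e\ne\tilde e$. Take $\Omega=6+4YW^k\sum_{\text{edges}}|J|$.

Each cell $e=E(g,j,1)$ also has a private coordinate $\xi_e$, in which $\mathbf a_e$ equals 1. The *probe* is $P=-\delta^2-\sum_e\xi_e$, summed over the private coordinates. It is not included in the list of forms.

*Proposition 1:* For sufficiently small $\delta$, the process generates the set $\{\text{unit}\}$ for the first time at iteration $k+2+2^{k+1}$. Up to and including that iteration, the following hold.

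1) Each iterate is $O(1)$ and satisfies the Karush–Kuhn–Tucker (KKT) conditions with multipliers $\nu_V=O(1)$.
2) At each iterate, $\delta^5\le|\ell|\le B$ for every form $\ell$, and $|P|\ge\delta^2$.
3) In the rejecting case, $P$ is always negative and $E(3,1,1)$ is never generated. In the accepting case, $P$ is positive at the last iterate and $E(3,1,1)$ is generated.

The proof can be found in Appendix B.

### C. From the Model to MSLR and FCFW

Suppose the feature attached to a form $\ell$ has score $c(1+\beta\ell)$, and there are enough dummy features of score $c$. Then the top-$r$ rule selects exactly the positive forms. Moreover, replacing a dummy by this feature increases $f$ by $\beta c^2\psi(\ell)$. Appendix C uses these two facts to prove Theorem 1. The case $\beta=0$ gives Theorem 2 directly.

*Proof of Theorem 2:* FCFW makes at most $2^p$ iterations. Each solves a rational convex quadratic program of at most exponential size, and the gradient at its optimum is unique. Hence the problem is in EXPTIME.

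For hardness, take the model with $\beta=0$, so that all coefficients are rational. Let $2\Lambda$ be a large perfect square. Append a coordinate $\omega$ to $\mathbf u$. Add $\omega/\sqrt{2\Lambda}$ to the unit and $4B\omega/\sqrt{2\Lambda}$ to every other form. With the resulting forms $\ell_1,\dots,\ell_p$, define

$$F(\mathbf x)=\frac12\Big\|\Lambda\sum_jx_j\nabla\ell_j\Big\|^2-\Lambda\sum_jx_j\ell_j(\mathbf 0).$$

Then $\partial_jF=-\Lambda\ell_j(\mathbf u,\omega)$ at $(\mathbf u,\omega)=-\Lambda\sum_jx_j\nabla\ell_j$. By duality, at each FCFW iterate this point minimizes

$$\tfrac12\|\mathbf u\|^2+\tfrac12\omega^2+\Lambda\max_V\sum_{j\in V}\ell_j(\mathbf u,\omega),$$

where $V$ ranges over the generated sets and the empty set.

Apply Lemma 1 at the model iterate with $\omega=0$. Use the weights $\nu_V/\Lambda$, and put the remaining weight on the empty set. The gradient residual is at most $2^{\mathrm{poly}}\Lambda^{-1/2}$. By Proposition 1, FCFW therefore generates the same sets as the model for a suitable $\Lambda=2^{\mathrm{poly}}$.

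At the vertex $\{\text{unit}\}$, we have $\mathbf u=\mathbf 0$ and $\omega/\sqrt{2\Lambda}=-\frac12$. The unit equals $\frac12$. Since $\mathbf u=\mathbf 0$ is the first model iterate, every other form is at most $B-2B<0$. So this vertex is optimal and FCFW stops. The coordinate $E(3,1,1)$ decides the language. ■

### D. Discussions of Related Work

The closest results concern the simplex method. Adler, Papadimitriou, and Rubinstein [15] proved PSPACE-completeness for a specially designed pivot rule. For Dantzig's rule, Disser and Skutella [16] proved NP-hardness, and Fearnley and Savani [17] proved PSPACE-completeness. We borrow from these works the plan of attaching a computation to an exponential clock in the style of Klee and Minty [25]. Our counter constraints resemble the cover inequalities for lexicographic orders [22]. The new ingredient is the retrieval of a prescribed old constraint after an exponentially long period of inactivity.

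PSPACE-hardness is also known for $k$-means [18] and online gradient descent [19]. Finite-horizon value iteration is EXPTIME-complete [20], but there the optimization problem itself is hard and the iterates can have exponentially many digits. Here, the optimal value can be approximated in polynomial time, and polynomially many digits determine every selection. Turing completeness is known for replicator dynamics in games [21], whereas Theorem 3 concerns a convergent method for a convex problem.

Lower bounds on iteration counts are known for Kelley's method [12], bundle methods [11], Frank–Wolfe methods [14], and Wolfe's method [13]. They do not exclude a shortcut to the output. The limited memory method of [8] keeps only the active constraints and still converges. Corollary 1 shows that, unless PSPACE = EXPTIME, any such saving must sometimes change the selected features.

## IV. Polynomial Features

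Describe a two-counter machine by states $1,\dots,Q$ and a set of transitions. A transition $s$ has a tail state, a head state, increments $\iota_1(s),\iota_2(s)\in\{0,\pm1\}$, and a priority $\mathrm{pr}(s)\in\{0,1\}$. It is *enabled* if its tail is the current state and it leaves both counters nonnegative. The machine takes the enabled transition of smaller priority. A zero test consists of a decrement of priority 0 and an alternative of priority 1.

The machine starts in a nonhalting state with zero counters, and has a unique move until it reaches the halting state. Whether it halts is undecidable [23].

For each *class* $b\in\{0,1\}$, introduce three *plain* attributes $g_{b,0},g_{b,1},g_{b,2}$, and a *tag* $m_{b,s}$ for each transition $s$. Add a start attribute $m_*$ and two attributes $h_\pm$. A monomial of degree $e$ is *legal* if it has the form

$$m_{b,s}\,g_{b,1}^{\kappa_1}\,g_{b,2}^{\kappa_2}\,g_{b,0}^{\,e-1-\kappa_1-\kappa_2},\qquad b\equiv e\pmod 2.\tag{5}$$

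It records that step $e-1$ used transition $s$ and left the counters at $(\kappa_1,\kappa_2)$.

The 34 examples are given in Table II, where $\rho>0$ is a small absolute rational constant. A *pair* consists of two examples with equal attributes and opposite labels.

TABLE II. Examples Used for Theorem 3

| Example | Label | Plain | Tag | $m_*$ | $h_\pm$ |
|---|---|---|---|---|---|
| anchor | $+1$ | $1$ | $0.1$ | $0.2$ | $0.1$ |
| guard | $-1$ | $1$ | $0$ | $0.099$ | $0$ |
| size (two copies) | $-1$ | $\rho^2$ | $\rho^2$ | $-\rho^2$ | $0$ |
| parity $b=0,1$ | $(-1)^b$ | $-\rho^2$ in class $b$, else $0$ | as for plain | $0$ | $0$ |
| clock pair | $\pm1$ | $-\rho$ | $-\rho$ | $-\rho$ | $0$ |
| trigger pair | $\pm1$ | $\rho$ | $\rho$ if the head is halting, else $0$ | $0$ | $\pm0.01$ |
| 12 test pairs | $\pm1$ | see (6) | see (6) | see (6) | $0$ |

The test pairs are indexed by $(b,c,\varsigma)\in\{0,1\}\times\{0,1,2\}\times\{\pm1\}$. For a tag of $s$, set $\mathrm{out}_0=\mathrm{head}(s)$, $\mathrm{in}_0=\mathrm{tail}(s)$, $\mathrm{pr}=\mathrm{pr}(s)$, and $\mathrm{in}_c=-\iota_c(s)$ for $c=1,2$. For the attributes $g_{0,c}$ and $g_{1,c}$ with $c=1,2$, set $\mathrm{in}_c=\mathrm{out}_c=1$. All other values are zero. On pair $(b,c,\varsigma)$, an attribute takes the value

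$$\vartheta\,2^{-M-4\varsigma\,\mathrm{out}_c}\ \text{ in class }b,\qquad\vartheta\,2^{M+\mathrm{pr}+4\varsigma\,\mathrm{in}_c}\ \text{ in class }1-b.\tag{6}$$

Here $M=2Q+8$, and $\vartheta>0$ is a rational number that makes all these values at most $\rho^2$. In (6), $m_*$ is treated as a class-1 tag of a loop at the initial state, with zero increments and priority.

The clock pair makes the algorithm raise the degree by one in each iteration. The size and parity examples make it prefer legal monomials, and the test pairs select the correct successor among them. The proof of Theorem 3 can be found in Appendix D.

## V. Conclusion

In this paper, we studied how hard it is to predict which features the cutting plane algorithm for MSLR selects. With linear features, the stored constraints support arbitrary exponential-time computation. With polynomial features, the algorithm simulates arbitrary machines. Convexity, tightness of the relaxation, and a small final active set do not make its output tractable.

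These are worst-case results. The data in Theorem 1 have polynomial encoding length but an exponential range of scales. Some such range is necessary, because the $O(1/\epsilon)$ bound [9] gives polynomially many iterations when the entries and $1/\epsilon$ are polynomially bounded. In Theorem 3, the objective converges geometrically, so undecidability concerns exact termination and the identity of the features. We claim completeness only for FCFW, since exact comparisons in MSLR involve transcendental numbers.

## Appendix A: Proof of Lemma 2

Take a Turing machine with a one-way infinite tape that decides the word, of length $L$, within $T=2^{\mathrm{poly}(L)}$ steps. Each symbol of its tableau is a fixed function of the three neighboring symbols in the previous row. Encode the blank by zeros, let one bit mark the accepting state, and let halting configurations repeat.

Choose $H_0\ge T+L+2$, and write the rows consecutively with length $H_0+1$ as $e_0,e_1,\dots$. Put $e_t=0$ for $t<0$. After the input symbols, $e_t$ is the local function of $e_{t-H_0-2},e_{t-H_0-1},e_{t-H_0}$. The row boundaries cause no error, since the head never crosses them.

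Let $s_t$ consist of $e_t,e_{t-H_0},e_{t-H_0-1}$ and the input symbols not yet written, with $s_t=0$ for $t<0$. Then

$$s_t=\mathcal F(s_{t-1},s_{t-H_0})\qquad(t\ge1)$$

for a polynomial-size circuit $\mathcal F$. This circuit does not depend on $H_0$, and $\mathcal F(0,0)=0$.

Let $o$ be the OR of all inputs of $\mathcal F$. Replace each negation $\neg a$ by $o\wedge\neg a$, and the constant 1 by $o$. The function is unchanged, and every gate is now a zero-preserving threshold gate allowed in (2). Using copy gates, arrange the circuit in $\Delta-1$ layers, with $\Delta$ a power of two, followed by an output layer. The first argument of $\mathcal F$ reads the output layer. The second reads extra nodes that copy the output layer with delay $H$. All other connections have delay 1.

Add a node with no inputs and threshold $-\frac12$, and a second node computing its negation. The second node equals one only at time $H^2/2$. OR it into the output nodes at which $s_0$ has a one.

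With $H_0=H/\Delta+1$, the output layer now holds $s_t$ at time $H^2/2+1+\Delta t$, and is zero at all other times. Let node 1 be the OR of itself and the accepting bit. Take $H$ to be the least power of two with $H\ge8\Delta(T+L+2)$. Then $\Delta(T+1)(H_0+1)+2<H^2/2$, so an accepting symbol, if there is one, reaches node 1 in time. ■

## Appendix B: Proof of Proposition 1

All constraints are convex, so it suffices to exhibit KKT points. By the choice of $c_0$, the derivative $\psi'$ is within $10^{-5}$ of 1 on $[-B,B]$.

### 1. Preliminary iterations

By (3), the constraint of $\{\text{unit},\text{wall }i\}$ is equivalent to $\tau_i\ge0$ in this range. Suppose these constraints are present for $k,\dots,i+1$, and no others are present.

If $i\ge0$, the minimizer has $\tau_i=-Y$ and $\tau_{-1}=-\frac12$. If $i=-1$, it has $\tau_{-1}=-Y-\frac12$. All other variables are zero. Indeed, at this point the derivative of $\Phi$ is positive in the constrained variables and zero in the others.

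The unit and wall $i$ are positive, and the other walls are negative. Every remaining form is at most $5Y-6Y<0$. All absolute values are at most $B$, and $P=-\delta^2$. Thus the first $k+2$ iterations generate the wall constraints one at a time.

### 2. Induction hypothesis

We claim that the subsequent sets are $\mathcal M_0,\mathcal L_0,\mathcal M_1,\mathcal L_1,\dots$, described as follows.

- $\mathcal M_N$ contains the unit, the marker, and the memory switches whose pattern matches $N$ and whose bit is zero in $N$. It also contains the cells $E(g,j,i)$ for which $N$ matches $\pi_{g,j}$ and $z_i(N)=1$.
- $\mathcal L_N$ contains the unit and the counter switches whose pattern matches $N$ and whose bit is zero in $N$. It also contains the cells $U(j,i)$ for which $N$ matches $\pi_j$ and $z_i(N)=1$.

Assume the claim up to the read or step iteration of $N$. For a one bit $j$ of $N$, let $N_j$ be obtained by clearing bit $j$ and setting all lower bits to one. Assign a *pivot* constraint to each $\tau_j$:

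- For $\tau_{-1}$ and for each zero bit, take the wall.
- For a one bit $j$, take $\mathcal L_{N_j}$.
- For $\tau_0$, take $\mathcal M_N$ in the step iteration. In the read iteration, take the wall if $N<H$, and $\mathcal M_{N-H}$ if $N\ge H$.

### 3. Solving the pivot equations

Consider the equations stating that all pivots are tight and that $\nabla\Phi+\sum_j\nu_j\nabla\Psi_j=0$, where $\Psi_j$ is the pivot of $\tau_j$.

First delete from the forms all terms carrying a factor $\delta^2$ or $\delta^4$. By (3), the pivots are then tight when $\tau_{-1}=0$, the counter variables equal the bits of $N$, and

$$\tau_0=\begin{cases}3&\text{step iteration},\\0&\text{read iteration, }N<H,\\1+O(\delta)&\text{read iteration, }N\ge H.\end{cases}\tag{7}$$

For the last case, let $j_0$ be the lowest one bit of $N$ above position $h$. It is the only bit that is zero in $N-H$ and one in $N$. The only switch on it in $\mathcal M_{N-H}$ has slope $\sigma_2+j_0\delta$.

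Order the variables as $\tau_0,\tau_1,\dots,\tau_k,\tau_{-1}$. The Jacobian $\mathbf T$ of the pivots is then triangular, with diagonal entries within $10^{-3}$ of $-1$. Its off-diagonal entries lie in $[-5,0]$ in the columns $\tau_1,\dots,\tau_k$, and are nonnegative in the column $\tau_{-1}$. Also,

$$\partial\Phi/\partial\tau_j\in YW^j\,[1,1.002].$$

Solving successively for the multipliers gives

$$\nu_j\in YW^j\,[0.995,1.005]\quad(0\le j\le k),\qquad\nu_{-1}\ge Y/(2W).\tag{8}$$

Stationarity in $\boldsymbol\xi$ gives $\boldsymbol\xi=\mathbf 0$.

The Jacobian of the whole system is block triangular, with diagonal blocks $\mathbf T$, $\mathbf T'$, and $\mathbf I$. Its inverse is therefore $O(1)$. The equations have degree at most two, and restoring the deleted terms changes their coefficients by $O(\delta^2)$. By the contraction mapping theorem, the full system has a solution within $O(\delta^2)$ of the one just found. Its multipliers are positive. The wall constraints contain no deleted terms, so *every variable whose pivot is a wall is exactly zero*.

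### 4. Feasibility

At this point, each cell is $O(\delta^4)$ and each switch on a zero bit is $O(\delta^2)$. The walls that are not pivots are strictly satisfied.

Let $\tilde N<N$. The highest bit $i$ at which they differ is zero in $\tilde N$ and one in $N$. If $\tilde N\ne N_i$, then $\mathcal L_{\tilde N}$ contains a switch of slope 2 on $i$. Its constraint value is at most $\psi(1)+\psi(-2)+O(\delta^2)<0$.

For $\tilde N\le N$, define the *deficit* of $\mathcal M_{\tilde N}$ as $-\sum\psi(-a)$, where $a$ ranges over the slopes of its switches on one bits of $N$. Its constraint value is

$$\psi(1)+\psi(\sigma_1(2-\tau_0))-\text{deficit}+O(\delta^2).$$

In the step iteration, the pivot has deficit zero and all other deficits exceed 1.9. In a read iteration with $N<H$, all deficits exceed 3.9, while the first two terms sum to less than 3.1. Both cases are therefore feasible.

Now consider a read iteration with $N\ge H$. The pivot has deficit $-\psi(-\sigma_2-j_0\delta)<2.1$. A competitor $\tilde N$ with deficit below 3 has exactly one switch on a one bit of $N$. That bit is the highest differing bit $i$, and the slope must be $\sigma_2+i\delta$. Hence $i\ge j_0$, and $i$ is the lowest zero bit of $\tilde N$ above position $h$.

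If $i>j_0$, the deficit exceeds that of the pivot by at least $\delta/2$, so the constraint is slack. If $i=j_0$, then $\tilde N$ and $N-H$ agree above position $h$. Moreover, each zero bit of $\tilde N$ among the lowest $h$ bits is also a zero bit of $N$. Unless $\tilde N=N-H$, the set $\mathcal M_{\tilde N}$ is therefore obtained from the pivot by removing at least one switch on a zero bit and changing some cells.

Each removed switch has value $\delta^2(\frac12+O(\delta))$, whereas the cells contribute $O(\delta^4)$. So this constraint is also slack. The point of part 3 is thus the minimizer.

### 5. The next set

Call a gate *open* if its phase and pattern match the current iteration. By (7), an open gate is at least $-O(\delta)$, and any other gate is at most $-1+O(\delta)$. Hence a switch is positive exactly when its gate is open and its bit is zero, and its absolute value is at least $\delta^2/4$. The walls are negative. The marker is positive exactly in read iterations.

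For a cell $e$ with form $\ell_e$, define its *load* as $\lambda_e=\psi'(\ell_e)\sum_{V\ni e}\nu_V$. Stationarity gives $\boldsymbol\xi=-\delta^2\sum_e\lambda_e\mathbf a_e$, and so

$$\delta^{-4}\ell_e=\Omega\Gamma_e-t_e+\sum_{\tilde e\ne e}J_{e\tilde e}\lambda_{\tilde e}-\|\mathbf a_e\|^2\lambda_e.\tag{9}$$

Each cell lies in at most one pivot. By (8), its load is within 2% of $YW^j$ if it lies in the pivot of $\tau_j$, and is zero if it lies in no pivot. If its gate is not open, the choice of $\Omega$ makes (9) at most $-1$. If its gate is open, then $\Omega\Gamma_e=O(\delta)$. For memory cells, this uses that $\pi_{g,j}$ forces $N\ge H^2/2$.

*An open memory cell $E(g,j,i)$.* Since $j$ is the lowest one bit, $N_j=N-1$. Thus the loaded cells $U(j,\cdot)$ record $\mathbf z(N-1)$. The loaded memory cells have first index $g-1$ and record $\mathbf z(N-H)$. In particular, the cell itself and its neighbors with first index $g+1$ have no load. The third family in (4) contributes at most $1.03\chi W^k<0.03$. Therefore (9) is within 0.1 of

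$$\sum_lA_{il}z_l(N-1)+\sum_l\hat A_{il}z_l(N-H)-t_i.$$

This number has absolute value at least $\frac12$, so the cell is positive exactly when $z_i(N)=1$.

*An open register cell $U(j,i)$.* Bit $j$ is zero, so the cell has no load. The loaded memory cells lie in $\mathcal M_N$. Their second index is a one bit of $N$, and hence differs from $j$. Only the third family in (4) contributes, and (9) is within $0.1\chi$ of $\chi(z_i(N)-\frac12)$.

This completes the induction and proves the bounds on the forms. The set $\mathcal L_{2^k-1}$ equals $\{\text{unit}\}$, while every earlier set contains a wall, the marker, or a counter switch.

Finally, $P=\delta^2(\sum_e\lambda_e-1)$, summed over the cells $E(g,j,1)$. It exceeds $\delta^2$ if the pivot of $\tau_0$ contains such a cell, and equals $-\delta^2$ otherwise. Since $2^k-1$ matches $\pi_{3,1}$, statement 3) follows from Lemma 2. ■

## Appendix C: Proof of Theorem 1

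### 1. The dataset

Let the model have $p$ forms. Take $\beta=c_0/B$, $r=p+1$, $b=\beta/r$, $s=(10b)^{-1/2}$, and $\epsilon=b$. Let $\bar a\approx1.63$ solve $\bar a=10/(1+e^{\bar a})$.

Use two examples with dual variables $\alpha_0$ and $\alpha_1$. For each coordinate $i$ of $\mathbf u$, and for one extra index $*$, use two more examples and put $v_i=\alpha_{i+}-\alpha_{i-}$. Let $\mathbf v$ collect these differences except $v_*$. Define

$$\mathbf u(\boldsymbol\alpha)=\frac{\mathbf v}{\gamma\alpha_0},\qquad\omega(\boldsymbol\alpha)=\frac1{\alpha_0}\Big(sv_*+\frac{2(\bar a\alpha_1-5\alpha_0)}{5-\bar a}\Big).$$

Set $\hat\ell=1+\omega$ for the unit, and $\hat\ell=\ell(\mathbf u(\boldsymbol\alpha))+4B\omega$ for every other form.

Create one feature with score $\alpha_0(1+\beta\hat\ell)/\sqrt r$ for each form, and $r+1$ dummy features with score $\alpha_0/\sqrt r$. All these scores are linear in $\boldsymbol\alpha$, so they define data for any choice of labels.

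If $\mathbf d$ consists of the forms in $V$ and of $r-|V|$ dummies, then

$$f(\boldsymbol\alpha,\mathbf d)=f_0(\boldsymbol\alpha)+b\alpha_0^2\sum_{\ell\in V}\psi(\hat\ell),\qquad f_0=G+\tfrac12\alpha_0^2.\tag{10}$$

The minimizer of $f_0$ has $\alpha_0=\bar a$ and all other entries equal to 5. Whenever $0<|\beta\hat\ell|<1$ for all forms, the top-$r$ rule selects the positive forms and fills the remaining places with dummies.

### 2. The run

At $\boldsymbol\alpha=\mathbf 1$, we have $\mathbf u=\mathbf 0$ and $\omega=-2$. Every $\hat\ell$ lies in $[-9B,-1]$, so the first set is $V=\emptyset$.

Suppose the subsequent sets agree with those of the model up to a model iterate $\mathbf u^t$, with multipliers $\nu_V$. Define $\hat{\boldsymbol\alpha}$ by

$$\hat\alpha_0=\bar a,\qquad\hat\alpha_1=\hat\alpha_{*\pm}=5,\qquad\hat\alpha_{i\pm}=5\pm\gamma\bar au_i^t/2.$$

At this point, $\mathbf u=\mathbf u^t$ and $\omega=0$. The empty set and all sets with $\nu_V>0$ are therefore maximal in (10). Give $V$ the weight $\gamma^2\nu_V/(5b)$, and give the remaining weight to $\emptyset$.

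Since $\partial G/\partial\alpha_{i\pm}=\pm v_i/5+O(|v_i|^3)$, the weighted gradient in $\alpha_{i\pm}$ is

$$\pm\frac{\gamma\bar a}5\Big(u^t_i+\sum_V\nu_V\,\partial_i\Psi_V(\mathbf u^t)\Big)+O(\gamma^3)=O(\gamma^3).$$

In the four remaining variables, $\nabla f_0$ vanishes, so the weighted gradient is $O(\gamma^2)$. By Lemma 1, the subproblem solution is within $O(\gamma^2)$ of $\hat{\boldsymbol\alpha}$.

Consequently, every $\hat\ell$, as well as $P(\mathbf u(\boldsymbol\alpha))$, is within $O(\gamma)$ of its model value. Their signs agree with the model, and the same set is generated next. This set contains the unit, so the gap in Step 2 is at least $b\bar a^2-O(\gamma)>2\epsilon$. By induction, Algorithm 1 continues until it has added $\{\text{unit}\}$.

### 3. The last subproblem

Consider (10) for $V=\{\text{unit}\}$ alone. Its minimizer has $\mathbf v=\mathbf 0$, because the corresponding variables occur only in $G$. Take the point with $\alpha_0=\bar a$, $\alpha_{*\pm}=5\mp\bar a/(4s)$, and all other entries 5. There $\omega=-\frac12$.

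With absolute hidden constants, the gradient at this point is $O(b)$ in $\alpha_0$ and $\alpha_1$. In $\alpha_{*\pm}$, it is

$$\mp\frac{\bar a}{10s}\pm b\bar as\Big(1+\frac\beta2\Big)+O(s^{-3})=O(\beta/s).$$

Lemma 1 gives $\omega=-\frac12+O(\sqrt\beta)$ at the minimizer. For small $c_0$, the unit is then at least $\frac14$, and every other $\hat\ell$ lies in $[-4B,-B/2]$.

The top-$r$ rule thus returns $\{\text{unit}\}$ again. Hence this point solves the full problem, the gap is zero, and all earlier constraints are strictly inactive.

### 4. The probe and rounding

Choose one dummy as $j^*$, and add the linear function $\eta\,\alpha_0P(\mathbf u(\boldsymbol\alpha))$ to its score. Then round all data to accuracy $\eta^2$, keeping the other $r$ dummies identical. The resulting rational data can be computed in polynomial time.

Each function (10) changes uniformly by $O(\eta)$. By Lemma 1, each subproblem solution above moves by $O(\sqrt\eta)$. For small $\eta$, all strict comparisons persist, so the same forms are selected in every iteration. The last subproblem still has one active constraint, and its gap is $O(\sqrt\eta)<\epsilon$.

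The score of $j^*$ differs from the dummy score by $\eta\alpha_0P+O(\eta^2)$. Therefore $j^*$ is selected exactly when $P>0$. The only ties that affect a selection are among identical dummies.

By Proposition 1, the last added subset contains $j^*$ in the accepting case, and no subset contains it in the rejecting case. The returned weights are the scores on that subset. They are positive and have ratios close to one. Hence the test point with entry 2 at $j^*$, entry $-1$ at the unit, and zeros elsewhere proves statement 1).

Near the final point, $P$ is negative. So the unit together with $r-1$ ordinary dummies is an exact top-$r$ set at its own minimizer, which proves tightness. In the rejecting case, this is the last added subset, and the algorithm stops there even with tolerance zero. This proves statements 2) and 3). ■

## Appendix D: Proof of Theorem 3

For $r=1$, a subproblem is dual to minimizing $\frac12\|\mathbf w\|_1^2$ plus the logistic term of (1) over the generated features. If $t_i$ is the decision value on example $i$, then

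$$\alpha_iy_i=5\big(y_i-\tanh(t_i/2)\big).$$

A nonzero $\mathbf w$ is optimal if and only if $|c_j|\le\|\mathbf w\|_1$ for all available features, and $c_j=\mathrm{sign}(w_j)\|\mathbf w\|_1$ on its support. The multipliers are $\mu_j=|w_j|/\|\mathbf w\|_1$.

In this appendix, $o(1)$ and $O(\cdot)$ refer to $\rho\to0$. They are uniform over machines, monomials, and iterations. Hence one rational $\rho$ serves for all machines.

### 1. Leading terms

Call the tags, $m_*$, and $h_\pm$ *special*. A *candidate* is a monomial with exactly one special factor, that factor being a tag or $h_\pm$. Up to $o(1)$, only the anchor and the guard contribute to a score. Solving the corresponding one-variable LR problems gives the following values, to three decimals.

| Dual point | Candidate | $m_*$ times plain factors | No special factor | Two or more, absolute value |
|---|---|---|---|---|
| $\boldsymbol\alpha=\mathbf 1$ | $0.100$ | $0.101$ | $0$ | $\le0.04$ |
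| fit on $m_*$ ($w\approx0.449$) | $0.478$ | $0.449$ | $-0.336$ | $\le0.2$ |
| fit on a legal monomial ($w\approx0.488$) | $0.488$ | $0.481$ | $-0.122$ | $\le0.2$ |

At $\boldsymbol\alpha=\mathbf 1$, a degree-$e$ product of $m_*$ and plain factors has score exactly $0.101+2\rho^{2e}$. Thus $m_*$ is selected first. At the other two dual points, the largest absolute score belongs to a candidate.

The anchor and guard contribute equally to all candidates. Write the rest of the score of a candidate $\varphi$ as $5\Delta(\varphi)$, where

$$\Delta(\varphi)=\Delta_0(\varphi)+\zeta\varphi_{\rm tr},\qquad\zeta=-2\tanh(t_{\rm tr}/2).$$

Here $\varphi_{\rm tr}$ is its value on the trigger pair, and $\Delta_0$ collects the remaining examples. If $\varphi$ contains $h_\pm$, then $\Delta_0(\varphi)=0$.

### 2. One machine step

Suppose the current model has weight $w\in[0.4,0.5]$ on a monomial $\phi$ of degree $e$, which is legal or equal to $m_*$. For a candidate $\varphi$ of degree $\tilde e$ that contains a tag, Table II gives

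$$\Delta_0(\varphi)=-a(\varphi)\rho^{2\tilde e}-2\tanh\!\big(w(-\rho)^e/2\big)(-\rho)^{\tilde e}+O(\rho^{2e+2\tilde e}).\tag{11}$$

Here $a(\varphi)\in\{1,2,3\}$, and $a(\varphi)=1$ exactly when $\varphi$ is legal. It follows that

$$\Delta_0(\varphi)\ \begin{cases}\le-\frac12\rho^{2e-2}&\tilde e<e,\\\in[-4\rho^{2e},-\rho^{2e}]&\tilde e=e,\\=(w+o(1))\rho^{2e+1}&\tilde e=e+1,\\=O(\rho^{2e+2})&\tilde e\ge e+2.\end{cases}\tag{12}$$

Assume inductively that the generated features are $m_*$ and the records (5) of the first $e-1$ machine steps, the last feature being $\phi$. Suppose the machine has not halted, so that $\zeta=0$ for the fit on $\phi$. By (12) and the table of leading terms, all earlier features have smaller absolute scores than $\phi$. Hence this fit solves the subproblem.

By (12), the highest score is attained at degree $e+1$ and strictly exceeds the score of $\phi$. By (11), it is attained at a legal monomial.

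Legal monomials of degree $e+1$ agree on the size, parity, and clock examples. They are therefore ranked by the test pairs, whose contribution to $\Delta_0$ is

$$-(1+o(1))\,w\sum_{\text{test pairs }i}\phi_i\varphi_i.$$

Every term in this sum is positive.

Let $\phi$ have class $b$ and record $(s,\kappa_1,\kappa_2)$, and let $\varphi$ record $(\tilde s,\tilde\kappa_1,\tilde\kappa_2)$. Define the integer mismatches

$$\varepsilon_0=\mathrm{tail}(\tilde s)-\mathrm{head}(s),\qquad\varepsilon_c=\tilde\kappa_c-\kapp a_c-\iota_c(\tilde s)\quad(c=1,2).$$

By (6), the six pairs with first index $b$ sum to

$$\vartheta^{2e+1}2^M\cdot2^{\mathrm{pr}(\tilde s)}\sum_{c=0}^2\big(16^{\varepsilon_c}+16^{-\varepsilon_c}\big).$$

In units of $\vartheta^{2e+1}2^M$, this equals $6\cdot2^{\mathrm{pr}(\tilde s)}\in\{6,12\}$ if all mismatches vanish, and exceeds 20 otherwise. For the true successor, the other six pairs add at most $12\cdot2^{4Q-2M}<0.01$ in the same units.

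The true successor has a record of degree $e+1$, because its counters sum to at most $e$. This record is therefore the unique feature of highest score, which completes the induction.

### 3. Halting

Suppose now that $\phi$ records a transition into the halting state, so that $\phi_{\rm tr}=\rho^e$. For the fit on $\phi$, we have $\zeta=-(w+o(1))\rho^e$ and $\Delta(\phi)\ge-5\rho^{2e}$. Earlier features vanish on the trigger pair, so by (12) this fit still solves the subproblem. Now $\Delta(h_-)=0.01|\zeta|$ exceeds the value of every other candidate, and $h_-$ is selected.

Next, fit on $\phi$ and $h_-$, with weights $(w_1,w_2)$. As $\rho\to0$, this problem converges to one in which both features equal 0.1 on the anchor, and only $h_-$ is nonzero on the trigger pair. The loss of a pair is uniquely minimized at decision value zero. So the limit problem has the unique solution $w_1\approx0.488$, $w_2=0$.

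Hence the last row of the table of leading terms still applies, and (12) holds with $w=w_1$. Optimality gives $\Delta(h_-)\le\Delta(\phi)$, that is,

$$-0.01\zeta\le\Delta_0(\phi)+\zeta\rho^e.$$

By (12), $\zeta\ge50\rho^{2e}$. The earlier features remain below $\phi$, so this fit solves the subproblem. We have $\Delta(h_+)=0.01\zeta$, while every other candidate has $\Delta\le\rho^{2e+1}+\rho\zeta$. Thus $h_+$ is selected.

Finally, put equal weights on $h_+$ and $h_-$, with total $w$ satisfying $w=1/(1+e^{0.1w})$. All decision values except that of the anchor vanish. A candidate then has $\Delta=0$ if it contains $h_\pm$, and $\Delta=-a(\varphi)\rho^{2\tilde e}<0$ otherwise. Noncandidates have smaller absolute scores.

This model is therefore optimal over all monomials, whether or not the machine halts, and the algorithm stops once $h_+$ and $h_-$ are present. The optimal $\boldsymbol\alpha$ is unique, so every optimal model uses only candidates containing $h_\pm$. Together with part 2, this proves all three statements. ■

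## References

[1] M. Tan, I. W. Tsang, and L. Wang, "Minimax sparse logistic regression for very high-dimensional feature selection," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 24, no. 10, 2013.

[2] M. Tan, L. Wang, and I. W. Tsang, "Learning sparse SVM for feature selection on very high dimensional datasets," in *Proc. ICML*, 2010.

[3] M. Tan, I. W. Tsang, and L. Wang, "Towards ultrahigh dimensional feature selection for big data," *J. Mach. Learn. Res.*, vol. 15, 2014.

[4] A. Argyriou, R. Foygel, and N. Srebro, "Sparse prediction with the $k$-support norm," in *Proc. NIPS*, 2012.

[5] M. Pilanci, M. J. Wainwright, and L. El Ghaoui, "Sparse learning via Boolean relaxations," *Math. Program.*, vol. 151, 2015.

[6] J. E. Kelley, "The cutting-plane method for solving convex programs," *J. SIAM*, vol. 8, no. 4, 1960.

[7] C. A. Holloway, "An extension of the Frank and Wolfe method of feasible directions," *Math. Program.*, vol. 6, 1974.

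[8] S. Zhou, S. Gupta, and M. Udell, "Limited memory Kelley's method converges for composite convex and submodular objectives," in *Proc. NeurIPS*, 2018.

[9] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," in *Proc. ICML*, 2013.

[10] S. Lacoste-Julien and M. Jaggi, "On the global linear convergence of Frank–Wolfe optimization variants," in *Proc. NIPS*, 2015.

[11] X. Zhang, A. Saha, and S. V. N. Vishwanathan, "Lower bounds on rate of convergence of cutting plane methods," in *Proc. NIPS*, 2010.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[13] J. A. De Loera, J. Haddock, and L. Rademacher, "The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential," *SIAM J. Comput.*, vol. 49, 2020.

[14] S. Pokutta, "Smoothness of the feasible set does not accelerate linear-oracle methods," arXiv:2611.39621, 2026.

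[15] I. Adler, C. Papadimitriou, and A. Rubinstein, "On simplex pivoting rules and complexity theory," in *Proc. IPCO*, 2014.

[16] Y. Disser and M. Skutella, "The simplex algorithm is NP-mighty," in *Proc. SODA*, 2015.

[17] J. Fearnley and R. Savani, "The complexity of the simplex method," in *Proc. STOC*, 2015.

[18] T. Roughgarden and J. R. Wang, "The complexity of the $k$-means method," in *Proc. ESA*, 2016.

[19] V. Chatziafratis, T. Roughgarden, and J. R. Wang, "On the computational power of online gradient descent," in *Proc. COLT*, 2019.

[20] N. Balaji, S. Kiefer, P. Novotný, G. A. Pérez, and M. Shirmohammadi, "On the complexity of value iteration," in *Proc. ICALP*, 2019.

[21] G. P. Andrade, R. Frongillo, and G. Piliouras, "No-regret learning in games is Turing complete," in *Proc. EC*, 2023.

[22] M. Laurent and A. Sassano, "A characterization of knapsacks with the max-flow–min-cut property," *Oper. Res. Lett.*, vol. 11, 1992.

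[23] M. L. Minsky, *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[24] J. Hartmanis and R. E. Stearns, "On the computational complexity of algorithms," *Trans. Amer. Math. Soc.*, vol. 117, 1965.

[25] V. Klee and G. J. Minty, "How good is the simplex algorithm?" in *Inequalities III*. Academic Press, 1972.
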